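# Lower Bounds for Label-Free Learning in Large Anonymous Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kash, Friedman, and Halpern showed that stage learning converges in large anonymous games whose approximate best-reply dynamics converge. We determine, up to a logarithmic factor, how much faster a label-free rule can be. Such a rule uses no common names for actions other than the starting action.

Suppose there are k actions, utilities are K-Lipschitz, and η-best replies converge within L ≤ k steps. Let W = LkK/η³. Assume that L, 1/η, and K/η exceed absolute constants, and that the number n of agents is at least of order (K/η)(K/η + log W). With noisy payoffs as the only feedback, every label-free rule needs Ω(W) rounds, however large n is. This holds even if the agents know the game and pool their observations. Tuned stage learning needs O(W log W) rounds. If the action distribution is published after each round, the optimal time falls to L + W/n, up to a logarithmic factor.

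## 1. INTRODUCTION

A system designer who wants agents to learn an equilibrium must choose both an algorithm and the information the agents receive. Kash, Friedman, and Halpern [8] proposed a simple algorithm. A *stage learner* keeps one action for a long stage, occasionally tries the others, and then switches to the one that paid best. They proved that a large population of stage learners follows approximate best-reply dynamics. Their simulations suggested that learning improves with more agents and with statistical information about the population.

Stage learning looks wasteful in three ways. Every agent tests every action, although all agents have the same utility function. The tests are repeated at every best-reply step. And agents spend only a small fraction of their time testing. With k actions, margin η, Lipschitz constant K, and L steps, these costs multiply to about

W = (k/η²) · L · (K/η).

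In Section 3, we show that this whole product is necessary for *label-free* rules that observe only payoffs. These rules do not rely on agents having the same names for the actions. They include every algorithm that treats actions symmetrically, such as Q-learning, payoff-based regret matching, and Exp3 with symmetric initialization and random tie-breaking. The hard game has a unique equilibrium, and approximate best replies reach it from every starting point.

In Section 4, we determine what is gained by publishing the action distribution. Under the assumptions in the abstract, the worst-case times to reach the limit of the best-reply dynamics are as follows.

| Feedback to a label-free rule | Lower bound | Upper bound |
|---|---|---|
| Payoffs | Ω(W) | O(W log W), by stage learning |
| Payoffs and the action distribution | Ω(L + W/n) | O(L + (W log W)/n) |

For fixed K and η, and L = k, the two rows are about k² and k + k²/n. Thus the two factors identified in [8] are complements. Beyond a modest population size, additional agents save at most a logarithmic factor without statistics. With statistics, they give a linear speed-up until each best-reply step takes a constant number of rounds.

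## 2. RELATED WORK

Stage learning is due to Friedman and Shenker [4]. The convergence theorem in [8] comes with no lower bound. The only earlier lower bound we know for this class is the Ω(k/η²) rounds that a single agent needs to find a good action [9]. Our bound is larger by a factor of order LK/η. Agents who share names for actions and can communicate can divide the single-agent cost among themselves [6].

Another line of work studies iterated dominance. Wu, Xu, and Yao [13] prove exponential lower bounds for a particular family of algorithms. Wang, Kong, Bai, and Jin [12] give a sample bound linear in the number of elimination steps, but their lower bound lacks this factor. We obtain the corresponding factor L in a different model, so we do not close their gap.

Query lower bounds are known for general games [1] and anonymous games [5], but they use agents with differing, unknown utilities. In our main lower bound, all agents share one known utility function. Yardim, Cayci, and He [14] study a model close to ours and prove upper bounds for monotone games.

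We borrow several ideas. Play without a common description of the actions goes back to Crawford and Haller [3]. Our game adapts the path construction of Hirsch, Papadimitriou, and Vavasis [7], in which a forward-moving core is surrounded by a backward-moving layer. Exchanging two arms and truncating their samples is a technique of Simchowitz, Jamieson, and Recht [11]. To handle a random hitting time, we use the monitor argument of Bassily et al. [2], based on the exponential mechanism [10].

## 3. THEORETICAL RESULTS

### 3.1 Games and Learning Rules

There are n agents, each with action set A = {0, …, k−1}. Let ρ_t be the empirical distribution of their actions in round t. Given the actions, the agents receive independent payoffs in [0,1], whose law depends only on the agent's action a and on ρ_t. The mean is u(a, ρ_t), and

|u(a,ρ) − u(a,ρ′)| ≤ K‖ρ − ρ′‖₁.

An action is an *η-best reply* to ρ if its utility is within η of the maximum. An *η-best-reply sequence* is a sequence of distributions σ₀, σ₁, … in which σ_{s+1} is supported on η-best replies to σ_s. We identify an action with the distribution concentrated on it.

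**DEFINITION 3.1.** A game belongs to 𝒢(k,L,K,η) if there is an action a\* such that every η-best-reply sequence with σ₀ = 0 has σ_s = a\* for all s ≥ L.

This is a quantitative form of the hypothesis of [8]. Section 5 treats a uniform starting distribution. A rule *learns in T rounds* if, in every game of the class, with probability at least 2/3 more than half the agents play a\* in round T. Rules may know all the parameters.

**DEFINITION 3.2.** Give each agent i a labeling π_i, which is a bijection from {0, …, k−1} to A fixing 0. The labelings are independent, uniformly random, and hidden. A *label-free rule* chooses a label for each agent in each round. Agent i plays the image of its label under π_i. The rule is *payoff-based* if its choices depend only on a random seed and the past payoffs of all the agents.

This definition permits shared randomness and unlimited communication. An algorithm that treats actions symmetrically has the same law under every labeling, so it is a special case.

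Throughout, C is a sufficiently large absolute constant, c is a sufficiently small one, and logarithms are natural. Unless stated otherwise, we assume

η ≤ 1/16,  K ≥ 128η,  C ≤ L ≤ k,  n ≥ C(K/η)(K/η + log W).  (1)

We use two standard facts.

- **(F1)** For p, q ∈ [1/2, 3/4], the Kullback–Leibler divergence between Bernoulli(p) and Bernoulli(q) is at most 6(p−q)².
- **(F2)** Suppose two processes have the same conditional laws except at *marked* steps, where the divergence is at most κ. Suppose the past determines whether a step is marked. If a common stopping rule allows at most M marked steps, the stopped processes are within total variation distance √(Mκ/2). This follows from the chain rule and Pinsker's inequality.

### 3.2 A Hard Game

Let ℓ = ⌊L/2⌋ and r = 8η/K ≤ 1/16. Call actions 0, …, ℓ *positions*, and call the other D = k−ℓ−1 ≥ k/3 actions *decoys*. An *edge* is a pair {j, j+1} of positions. The game will reveal the next position only while almost everyone plays on an edge just before it.

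The distance of ρ from the edges is

d(ρ) = 1 − max_{0≤j<ℓ} (ρ(j) + ρ(j+1)).

Call a *heavy* if ρ(a) > 1/4, and let w_a = (ρ(a) − 1/4)₊. An edge of mass greater than 3/4 contains every heavy action and forces Σw_a > 1/4. So for d < 1/4 we can define the location of the population as

x(ρ) = (Σ_a a·w_a) / (Σ_a w_a).

Let θ(z) = min(1, max(0,z)). For d < 1/4, set

- y = the point of [0,ℓ] nearest to x + 1 − 2θ(d/r − 1);
- λ = θ(d/r − 2);
- g_a(ρ) = (1−λ)(1 − |a−y|)₊ + λ·1[a = 0].

For d ≥ 3r, set g_a(ρ) = 1[a = 0]. The definitions agree where they overlap. The game Γ has payoffs in {0,1} with mean

u(a,ρ) = 1/2 + 4η·g_a(ρ).

The vector g(ρ) is a probability distribution. Its support S(ρ) is as follows.

| Distance | y | S(ρ) is contained in |
|---|---|---|
| d ≤ r | min(x+1, ℓ) | {⌊y⌋, ⌈y⌉} |
| r < d ≤ 2r | within 1 of x | {⌊y⌋, ⌈y⌉} |
| 2r < d < 3r | max(x−1, 0) | {0, ⌊y⌋, ⌈y⌉} |
| d ≥ 3r | not used | {0} |

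Some action has g_a ≥ 1/3, so an action outside S(ρ) loses at least 4η/3. Hence every η-best reply lies in S(ρ).

**LEMMA 3.3.** *The game Γ has the following properties.*

1. *Its utilities are K-Lipschitz.*
2. *Every η-best-reply sequence, from any start, equals ℓ from step 2ℓ on.*
3. *If ρ gives mass greater than 1−r to its own η-best replies, then ρ(ℓ) > 1−r.*

PROOF. (1) The function d is ½-Lipschitz. Near any point with d < 1/4, one fixed edge {j, j+1} has mass greater than 3/4. There x = j + w_{j+1}/(w_j + w_{j+1}), which is 4-Lipschitz. Thus g_a is locally Lipschitz everywhere, with constant at most 4 + 1/r + 1/(2r) ≤ 2/r. The simplex is convex, so u is Lipschitz with constant 8η/r = K.

(2) Suppose σ_s is supported on an edge {j, j+1}. Then d = 0 and x ∈ [j, j+1]. So σ_{s+1} is supported on {j+1, j+2}, or on {ℓ} if j = ℓ−1. The sequence therefore reaches ℓ within ℓ further steps and stays there.

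It remains to reach an edge. The distribution σ₁ is supported on positions. For s ≥ 1, the distribution σ_{s+1} is supported on an edge unless σ_s falls in the third row of the table. In that row, the largest action in the support decreases or becomes 0, because x is at most that action. Hence some σ_s with s ≤ ℓ is supported on an edge.

(3) Suppose first that S(ρ) lies in an edge. Then d < r. If y = ℓ, then S(ρ) = {ℓ} and we are done. Otherwise y = x+1, so every member of S(ρ) exceeds x. But x is an average of heavy actions, so some heavy action is at most x. This puts mass greater than 1/4 outside S(ρ), a contradiction.

If S(ρ) lies in no edge, we are in the third row and x > 1. Every member of S(ρ) is then below x, while some heavy action is at least x. This gives the same contradiction. □

Thus Γ ∈ 𝒢(k,L,K,η) with a\* = ℓ. The proof of part 3 also shows that ℓ is the only equilibrium distribution.

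Call an edge *occupied* if its mass exceeds 1−3r. Say that the edge {j, j+1} is *close to* a position a if a−2 ≤ j ≤ a+1.

**LEMMA 3.4.** *The vector g(ρ) is determined by the set of occupied edges and the masses of their endpoints. It vanishes on decoys. It vanishes at a position a ≥ 1 unless some edge close to a is occupied.*

PROOF. If no edge is occupied, g is concentrated on 0. Otherwise, the endpoint masses of a heaviest edge {j, j+1} determine d and x. Since y ≤ ℓ, decoys get weight zero. Since y ∈ [j−1, j+2], a position a ≥ 1 with positive weight satisfies j−1 ≤ a ≤ j+2. □

### 3.3 Label-Free Learners

Fix a payoff-based label-free rule and run it in Γ for T ≤ W rounds. By conditioning on its seed, we may assume it is deterministic. The *transcript* lists the labels chosen and the payoffs received.

Position a is *visited* in round t if ρ_t(a) ≥ 1/4. Let V_a be the event that this happens for some t ≤ T. We first show that the population cannot jump ahead.

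**LEMMA 3.5.** Pr(V_ℓ) ≤ (2/ℓ) Σ_{a=1}^{ℓ} Pr(V_a) + ℓT·2⁻ⁿ.

PROOF. For 3 ≤ a ≤ ℓ, a *jump to a* is a visit to a in a round before which no position ≥ a−2 has been visited.

Define a game Γᵃ like Γ, but with the maximum in the definition of d restricted to j ≤ a−3. Its vector g depends only on ρ(0), …, ρ(a−2), and vanishes on all actions ≥ a. If every position ≥ a−2 has mass below 1/4, the omitted edges are unoccupied and the two games agree. We can therefore couple their runs so that the actions agree up to and including the first round in which such a position is visited.

In Γᵃ, condition on every agent's labels for the actions below a. The transcript is then independent of the rest of the labelings. Given the transcript as well, the agents play a in round t independently, each with probability at most 1/(k−a) ≤ 2/k. A visit to a in that round thus has probability at most 2ⁿ(2/k)^{n/4} ≤ 2⁻ⁿ, since k ≥ 512.

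So a jump occurs in Γ with probability at most ℓT·2⁻ⁿ. Without a jump, the highest visited position, initially taken to be 0, rises by at most 2 per round. Reaching ℓ then requires visits to at least ℓ/2 of the positions 1, …, ℓ. Markov's inequality completes the proof. □

Next we show that each visit requires much exploration. A round is *(i,a)-active* if some edge close to a is played by at least (1−4r)n agents other than i. Let Q_a be the expected number of pairs (i,t) such that round t is (i,a)-active and i plays a decoy in it.

In an active round, at most 4rn agents play decoys. At most two edges can have mass at least 1−4r, and two such edges must be adjacent. So a round is active for at most five values of a, and

Σ_a Q_a ≤ 20rnT.  (2)

Let m = ⌈10⁻⁹/η²⌉.

**LEMMA 3.6.** *For every position a ≥ 1,*

Pr(V_a) ≤ 16·(4/D + 2Q_a/(nDm) + 10⁻³).

PROOF. After the run, select a round t\* ∈ {1, …, T}, choosing t with probability proportional to 2^{nρ_t(a)}. On V_a, the conditional probability that ρ_{t\*}(a) < 1/8 is at most T·2^{−n/8} ≤ 1/2. Hence

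E[ρ_{t\*}(a)] ≥ Pr(V_a)/16.  (3)

Fix an agent i, a decoy b, and a profile π of labelings. Let α and β be i's labels for a and b. Obtain π′ by exchanging the meanings of these two labels for i alone. Write P and P′ for probabilities given π and π′.

Mark a round if it is (i,a)-active and i chooses α or β. This is the same function of the preceding transcript under both profiles.

*Unmarked rounds have the same payoff law.* If i chooses neither label, the action profiles are identical. Otherwise the round is not active. Since 1/n ≤ r, no edge close to a is then occupied under either profile. The endpoint masses of all other edges are unchanged. By Lemma 3.4, g is the same under both profiles and g_a = g_b = 0.

*Marked rounds carry little information.* Agent i's mean changes by at most 4η, and every other agent's mean changes by at most 2K/n. By (F1) and (1), the divergence is at most

96η² + 24K²/n ≤ 120η².

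Let N_α and N_β count the marked rounds in which i chooses α and β. Stop the transcript when either count reaches m, just before that round's payoffs are drawn. At most 2(m−1) marked rounds have then been observed. By (F2), the two stopped laws are within distance η√(120(m−1)) ≤ 10⁻³.

Define a function Z ∈ [0,1] of the stopped transcript. Set Z = 1 if N_α caused the stop, and Z = 0 if N_β did. If there was no stop, let Z be the probability that i's label in round t\* is α, with the selection weights computed from π. Then

P(i chooses α at t\*) ≤ E_P[Z] + P(N_β ≥ m) ≤ E_{P′}[Z] + P(N_β ≥ m) + 10⁻³.

For a fixed transcript, replacing π by π′ changes each selection weight by a factor of at most 2. It therefore changes each selection probability by a factor of at most 4, so

E_{P′}[Z] ≤ P′(N_α ≥ m) + 4·P′(i chooses α at t\*).

The label β means b under π, and the label α means b under π′. When π is uniformly random, so is π′. Averaging over π gives

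Pr(i plays a at t\*) ≤ 4·Pr(i plays b at t\*) + 2·Pr(i plays b in at least m rounds that are (i,a)-active) + 10⁻³.

Now average over the n agents and the D decoys. The left side becomes E[ρ_{t\*}(a)]. The first term on the right becomes at most 4/D. By Markov's inequality, the second becomes at most 2Q_a/(nDm). Combine this with (3). □

### 3.4 Lower Bound Theorem

**THEOREM 3.7.** *Assume (1), and let any payoff-based label-free rule play Γ. With probability at least 0.9, the following hold in each of the first cW rounds:*

- *fewer than a quarter of the agents play the equilibrium action;*
- *at least an 8η/K fraction of the agents play actions that are not η-best replies.*

PROOF. Let T = ⌊cW⌋. Lemmas 3.5 and 3.6, together with (2), give

Pr(V_ℓ) ≤ 128/D + 1280·rT/(ℓDm) + 0.032 + ℓT·2⁻ⁿ.

We have ℓDm/r ≥ 10⁻⁹W/72, so the second term is at most 0.02 for small c. By (1), the first and last terms are each at most 0.02. This proves the first assertion. The second follows from Lemma 3.3(3). □

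The game is fixed in advance, so the rule may be designed for it. The tolerance of order η/K in the second assertion is also the order required by the convergence theorem of [8].

### 3.5 Stage Learners

A stage learner with parameters ε and τ keeps a *base action* for τ rounds. In each round it plays that action with probability 1−ε, and otherwise plays a uniformly random other action. Its next base action is one with the highest average payoff during the stage. Its first base action is 0. The following is a quantitative, finite-population version of the argument in [8].

**THEOREM 3.8.** *Assume (1). Let ε = η/(32K), M = ⌈8η⁻² log(4k/ε)⌉, and τ = ⌈8kM/ε⌉. In every game of 𝒢(k,L,K,η), with probability at least 0.9, all but 4εn stage learners play a\* in round Lτ+1 = O(W log W).*

PROOF. We construct an η-best-reply sequence (σ_s) such that the distribution of base actions in stage s is within L₁ distance 4ε of σ_s. This holds for s = 0. Suppose it holds for s.

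By Chernoff's bound, at most 2εn agents explore in a given round, except with probability e^{−εn/3}. In such a round, ‖ρ_t − σ_s‖₁ ≤ 8ε. Every mean payoff is then within η/4 of its value at σ_s.

An agent plays each action at least 8M times in expectation. It plays some action fewer than M times with probability at most ke^{−M} ≤ ε/2, independently of the other agents. So at most εn agents do this, except with probability e^{−εn/6}.

Actions within a stage do not depend on that stage's payoffs. Conditional on all these actions, the payoffs are therefore independent. Consider an agent with at least M samples of every action. By Hoeffding's inequality, one of its averages is more than η/4 from its conditional mean with probability at most 2ke^{−Mη²/8} ≤ ε/2. At most εn agents suffer this, except with probability e^{−εn/6}.

Every remaining agent estimates each u(a,σ_s) within η/2, so it selects an η-best reply. Let σ_{s+1} be the distribution of these selections. At most 2εn agents were excluded, which completes the induction.

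Since σ_L = a\*, at most 2εn agents have another base action in stage L, and at most 2εn explore in its first round. The total failure probability is at most (L+1)(τ+2)e^{−εn/6}, which is below 0.1 by (1). □

### 3.6 Random Matching

In a *random matching game*, each agent plays a two-player game against a random opponent, so u(a,ρ) is linear in ρ. Linearity removes the factor K/η, but the other two factors remain.

In this subsection we use the infinite population of [8]. All agents run the same label-free algorithm on their own payoffs, with independent randomness. The distribution ρ_t is the law of one agent's action and is deterministic.

**THEOREM 3.9.** *Let η ≤ 1/16 and C ≤ L ≤ k. In this model, learning the random matching games that satisfy Definition 3.1 requires Ω(Lk/η²) rounds, and O(Lkη⁻² log(k/η)) rounds suffice.*

PROOF. *Lower bound.* Use the same positions and decoys as before. Payoffs are Bernoulli with mean 1/2, except for one action with mean 1/2 + 4η. Against position b, that action is min(b+1, ℓ). Against a decoy, it is 0. The only η-best-reply sequence from 0 is 0, 1, …, ℓ, ℓ, ….

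Fix a position a ≥ 1. Its mean in round s is 1/2 + 4ηz_s, where z_s ≤ ρ_s(a−1) + ρ_s(a). Let P be the law of one agent's labeling and history. Let P₀ be this law when a's mean is reset to 1/2 and all other means are kept.

Under P₀, action a is exchangeable with the decoys, so it is played with probability at most 1/D in each round. By (F1), the histories before round t satisfy

KL(P₀‖P) ≤ (96η²/D) Σ_{s<t} z_s².

For any event E, the Hellinger bound (√P(E) − √P₀(E))² ≤ KL(P₀‖P) gives P(E) ≤ 2P₀(E) + 2KL(P₀‖P). With κ = 192η²/D, we obtain

ρ_t(a) ≤ 2/D + κ Σ_{s<t} z_s².  (4)

We claim that ρ_t(a) ≤ 3/D + e^{8κt−a} for all positions a and all t ≤ D/(72κ). This is trivial for a = 0. For a ≥ 1, induction on t gives z_s ≤ 6/D + min(1, 4e^{8κs−a}), and hence

z_s² ≤ 72/D² + 8e^{8κs−a}.

Since Σ_{s<t} e^{8κs} ≤ e^{8κt}/(8κ), substituting in (4) proves the claim. Thus ρ_t(ℓ) ≤ 3/D + e^{−ℓ/2} < 1/4 for all t ≤ ℓ/(108κ), and this threshold is Ω(Lk/η²).

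*Upper bound.* Let ν be the uniform distribution. Agents first play ν for one stage to estimate u(·,ν). They then act as stage learners who play ν half the time. If their base actions have distribution β, linearity gives

u(a,β) = 2u(a, (β+ν)/2) − u(a,ν).

Each agent picks its next base action by maximizing its estimate of the right side.

With stages of length O(kη⁻² log(k/η)), at each update all but an η/4 fraction of agents have estimated both payoff vectors within η/12. These agents know u(·,β) within η/4. If β is within total variation distance η/4 of σ_s, they therefore select η-best replies to σ_s. Define σ_{s+1} from their selections, and induct as in Theorem 3.8. □

## 4. STATISTICAL INFORMATION

We return to n agents. Suppose that after each round every agent also sees ρ_t, expressed in its own labels. An agent can now recommend an action by playing it.

**THEOREM 4.1.** *Assume (1). If the action distribution is published, a label-free rule learns 𝒢(k,L,K,η) in O(L + (W log W)/n) rounds. Each agent uses only its own payoffs, its own randomness, and the published distributions.*

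PROOF. Let ε = η/(32K) and R = ⌈10³·k log W/(εη²n)⌉. Each agent has a base action, initially 0. A stage consists of R repetitions of three rounds.

1. Each agent becomes a *scout* with probability ε and tries a uniformly random action. The others play their base actions. A scout that receives payoff p declares its trial a *success* with probability p.
2. Successful scouts that tried a nonzero action repeat it. Everyone else plays 0.
3. Successful scouts that tried 0 play a random nonzero action. Everyone else plays 0.

The published distributions reveal the total number X_a of successes of each action a during the stage. Every agent takes a maximizer of X_a as its next base action.

Let σ_s be the distribution of base actions in stage s, and let μ = εnR/k ≥ 10³η⁻² log W. By Chernoff's bound and (1), the following hold throughout the first L stages with probability at least 0.95:

- each trial round has at most 2εn scouts, so its means are within η/8 of u(·,σ_s);
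- in each stage, the number of trials of each action is within ημ/8 of μ.

Given a stage's trial actions, its successes are independent. By Hoeffding's inequality, except with a further total probability 0.05, every X_a is within ημ/8 of its conditional mean. Together these bounds give

|X_a/μ − u(a,σ_s)| ≤ η/2.

So (σ_s) is an η-best-reply sequence through step L. In round 3LR+1, every agent plays its base action, which is a\*. □

The matching lower bound holds even with common labels. In that case the rule knows every agent's action, so publishing statistics adds nothing.

**THEOREM 4.2.** *Let η ≤ 1/16, K ≥ 128η, and C ≤ L ≤ k. For every n, learning 𝒢(k,L,K,η) requires Ω(L + W/n) rounds, even with common labels and unlimited communication.*

PROOF. Keep r = 8η/K and m = ⌈10⁻⁹/η²⌉. Fix a set B ⊂ A∖{0} of size ⌈100k/L⌉, and let U = A∖B. Then |B| ≥ 100 and |U| ≥ k/2.

*The games.* Draw a uniformly random injection h from U to A∖{0}, and extend it by h(v) = v on B. Give Bernoulli payoffs with mean

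u_h(a,ρ) = 1/2 + 4η Σ_{v : h(v)=a} (1 − (1−ρ(v))/r)₊.

At most one term is nonzero, and u_h is K-Lipschitz. The only η-best reply to v is h(v).

Let a₀ = 0, a₁, … be the orbit of 0. Until it enters B, its terms a₁, a₂, … are a uniform sample without replacement from A∖{0}. Write a\*(h) for its entry point into B. It enters within L steps with probability at least 1 − e^{−100}. So a rule that learns in T rounds reaches a\*(h) with probability at least 0.66, averaged over h.

*An exchange.* Let J = ⌊L/10⁴⌋. Independently draw j uniformly from {0, …, J−1} and z uniformly from U. When a_j ∈ U and z ∉ {a₀, …, a_j}, obtain h′ by exchanging the values h(a_j) and h(z). Let G be the set of such triples (h,j,z) for which a\*(h′) ≠ a\*(h). The exchange preserves a₀, …, a_j, so it is a measure-preserving involution of G.

A triple lies in G unless one of the following occurs.

- The orbit enters B within J steps. This has probability at most J|B|/(k−1) ≤ 0.011.
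- z = 0. This has probability at most 2/k.
- z ≠ 0 lies on the orbit of 0, or on a cycle of h. Each case requires a sample without replacement to meet z before B, so each has probability at most 1/(|B|+1).

Indeed, in the remaining case injectivity makes the orbits of z and 0 disjoint, and h′ sends the orbit of 0 to the endpoint of z's orbit. Hence Pr(G) ≥ 0.95.

Let P_h be the law of the transcript, including the seed. Let Δ be the total variation distance between P_h and P_{h′}. On G, the two success probabilities sum to at most 1 + Δ. Averaging and using the involution gives

E[1_G·Δ] ≥ 2(0.66 − 0.05) − 1 > 1/5.  (5)

*The bound Ω(L).* The two games differ only in rounds where a_j or z has mass greater than 1−r. At most one action has such mass in each round. Averaging over j and z gives E[1_G·Δ] ≤ T/J + T/|U|. By (5), T = Ω(L).

*The bound Ω(W/n).* A *probe* of (v,b) is a play of b by one agent in a round with ρ(v) > 1−r. The two games differ only on probes of the four pairs in

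F = {(a_j, h(z)), (z, h(a_j))}  and  F′ = {(a_j, h(a_j)), (z, h(z))}.

The involution exchanges F and F′. Let Y be the event that some pair in F is probed at least m times, and define Y′ likewise.

Reveal the payoffs one at a time. Stop just before the first payoff that comes from an m-th probe of one of these four pairs. By (F1) and (F2), the stopped laws are within distance η√(192(m−1)) ≤ 10⁻³. Under P_h, the probability of a stop is therefore at most P_h(Y) + P_{h′}(Y′) + 10⁻³. It follows that

Δ ≤ P_h(Y) + P_{h′}(Y′) + 2·10⁻³.  (6)

Each round contains at most rn probes (v,b) with b ≠ v. So at most rnT/m such pairs are probed at least m times. For fixed h, each of the two members of F is an injective function of (j,z) on G. Each has equal coordinates for at most J values of (j,z). Thus

E[1_G·P_h(Y)] ≤ 2(rnT/m + J)/(J|U|).

By the involution, the same bound holds for the second term in (6). Now (5) gives

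1/5 ≤ 4rnT/(mJ|U|) + 4/|U| + 2·10⁻³.

Hence T = Ω(mJ|U|/(rn)) = Ω(W/n). □

## 5. DISCUSSION

### Other Starting Points

Agents in [8] start from uniformly random actions. Theorem 3.7 applies unchanged, since Γ converges from every start. Theorem 3.8 also carries over to games that converge from the uniform distribution, provided that in addition n ≥ Ck(K/η)². The initial empirical distribution has expected distance at most √(k/n) from uniform, so it is then within 4ε with probability at least 0.99.

### Model Assumptions

Our lower bounds are worst-case statements about noisy payoffs, and they cover L ≤ k. Theorem 3.7 assumes the population size in (1), so it is consistent with the gains that [8] observed on enlarging very small populations.

Theorem 3.7 rules out reaching any approximate equilibrium of the stated kind. Theorems 3.9 and 4.2 concern only the limit of the best-reply dynamics, and do not exclude reaching other equilibria sooner.

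### Common Labels

We have not determined the optimal time for agents who have common labels but see only their own payoffs. It lies between the bounds of Theorems 4.2 and 3.8. The game Γ itself is easy for such agents. They can all play each action in turn, and only ℓ has mean above 1/2 when everyone plays it. This takes O(kη⁻² log k) rounds. Extending Theorem 3.7 to this setting, if it is possible, will require a different game.

## 6. CONCLUSION

In the parameter range (1), stage learning is optimal among payoff-based label-free rules up to one logarithmic factor. In the worst case, a typical agent must search the actions afresh at a constant fraction of the best-reply steps, and only a small fraction of the agents can search at once. Better algorithms, larger populations, and pooled payoffs do not remove this cost. Publishing the action distribution lets the agents divide it, and the resulting linear speed-up is also optimal up to a logarithmic factor.
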